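# A Short Proof for Non-Adaptive Quantitative Group Testing in the Sublinear Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a uniformly random set of $k$ out of $n$ items is defective, where $k=\lfloor n^\alpha\rfloor$ for a fixed $0<\alpha<1$. In non-adaptive *quantitative group testing* (QGT), one must find this set from the numbers of defective items in pools chosen in advance. Let $m_0=2k\log(n/k)/\log k$ be the information-theoretic threshold. Soleymani and Javidi (2024) gave a design with $O(m_0\log\log k)$ tests whose decoder takes $O(k^2+n\log^2k)$ operations, succeeds with probability $1-o(1)$, and detects its own failures.

We give a short, self-contained proof of these guarantees for a different explicit design. The proof consists of an alternating sum, a union bound, and Newton's identities. It also gives more: for large $n$, the design has $O(m_0)$ tests and is decoded in $O(k^2+n\log k)$ word operations, with constants depending on $\alpha$. A variant uses $(1+o(1))m_0$ tests and $O(k^2+n\log^2k)$ word operations.

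**Keywords:** Quantitative group testing, Coin weighing, Pooled data, Power sums

## 1. Introduction

Quantitative group testing (QGT) asks for the $k$ defective members of a population of $n$ items, when a test on a pool reports how many of its members are defective. The problem is also known as coin weighing with a spring scale. An *adaptive* strategy may choose each pool after seeing earlier outcomes, while a *non-adaptive* strategy is a single binary matrix. We study non-adaptive strategies with exact outcomes in the *combinatorial* model, where the defective set is a uniformly random $k$-subset.

We work in the *sublinear* regime, where $k=\lfloor n^\alpha\rfloor$ for a fixed $0<\alpha<1$. Here a non-adaptive design needs at least $(1-o(1))m_0$ tests (Djackov, 1975; see also Hahn-Klimroth et al., 2023), where

$$m_0\overset{\text{def}}{=}\frac{2k}{\log k}\log\frac nk=\Theta(k).\tag{1}$$

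Earlier efficient schemes, such as those of Karimi et al. (2019) and Gebhard et al. (2022), exceed $m_0$ by a factor of order $\log k$. Hahn-Klimroth and Müller (2022) and Hahn-Klimroth et al. (2023) used spatial coupling to bring this factor down to $\frac{1+\sqrt\alpha}{1-\sqrt\alpha}+o(1)$ with polynomial-time decoding. Li et al. (2026) give a recent comparison of the known bounds.

The closest work to ours is that of Soleymani and Javidi (2024). Their main result, Theorem 9, gives for every $\gamma>0$ and large $n$ a matrix with at most

$$(2e+\gamma)\frac{k}{\log k}\log\Big(\frac nk\Big)\log\log k\tag{2}$$

rows. Its decoder takes $O(k^2+n\log^2k)$ operations, succeeds with probability $1-o(1)$, and otherwise reports a failure. Their proof combines a decoding theorem for Kronecker products, the detecting matrices of Bshouty (2009) with an added failure test, BCH codes and their decoders, the maximum-load theorem of Raab and Steger (1998), and a coupling of two urn models.

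We obtain every guarantee of that theorem without invoking any of these results. We do so with a new matrix, and make no claim about their Kronecker product itself. In the model above, for fixed $\alpha$ and $n\to\infty$, our contributions are as follows.

- **A short proof.** Three lemmas, each proved in a few lines, give $O(m_0)$ tests, $O(k^2+n\log k)$ decoding operations, and detection of all failures (Theorem 5). The only outside result used is Bertrand's postulate.
- **The optimal constant.** A variant has $(1+o(1))m_0$ tests and $O(k^2+n\log^2k)$ decoding operations (Theorem 6). Hahn-Klimroth et al. (2023, Section 1.4) ask whether their constant factor can be removed. This shows that it can when the pools may be designed freely.

The ingredients are known. Binary columns with a prescribed alternating sum, decoded from the largest index set downward, go back to Lindström (1965, 1971), and ours are essentially those of Bshouty (2009). Splitting the items into blocks of logarithmic load, each with an algebraic code, is the approach of Soleymani and Javidi (2024). Recovering a set from power sums is classical (Peterson, 1960; Eppstein and Goodrich, 2011). Counting the defective items in each block and subtracting decoded blocks both appear in Hahn-Klimroth et al. (2023).

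What is new, to our knowledge, is how these are combined. The concatenated scheme decodes the outer detecting matrix completely before it starts on the inner code. We instead write the inner code directly into the alternating sums, and decode each block *before* removing it from the outcomes. No separate detecting matrix is then needed, and the factor $\log\log k$ that it costs disappears.

Section 2 describes the model and shows how binary tests can compute weighted sums. Section 3 bounds the number of defective items in a block. Section 4 chooses the weights and proves the main theorem, and Section 5 concludes. The variant is in Appendix A, which the main proof does not use.

## 2. Problem Setting and a Peeling Construction

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and use base-2 logarithms. Bold letters denote vectors and matrices. A set is *even* if its size is even. The residue $a\bmod p$ is regarded as an integer in $\{0,\dots,p-1\}$. Asymptotic statements are for $n\to\infty$, and implied constants may depend on $\alpha$. Running times count operations on words of $O(\log n)$ bits. In particular, field operations have unit cost, as is usual for BCH decoding.

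### 2.2. Problem Setting

Let $\mathscr B_{n,k}$ be the set of binary vectors of length $n$ with exactly $k$ ones. The unknown $\boldsymbol x\in\mathscr B_{n,k}$ is the indicator of the defective set $X$. A design is a matrix $\boldsymbol T\in\{0,1\}^{m\times n}$, and the decoder receives $\boldsymbol{Tx}$, computed over the integers.

We split $[n]$ into $N$ intervals, called *blocks*, each of size at most $L=\lceil n/N\rceil$.

**Definition 1** *A vector $\boldsymbol x$ is $d$-balanced if every block contains at most $d$ defective items.*

### 2.3. Peeling Construction

Fix integers $1\le b<\nu$, and let

$$W=2^b,\qquad \mathcal S=\{S\subseteq[\nu]:|S|>b\},\qquad N=|\mathcal S|.$$

Index the blocks as $I_S$ for $S\in\mathcal S$. Each $S\in\mathcal S$ has $2^{|S|-1}\ge W$ even subsets. For $0\le r<W$, let $E(S,r)$ consist of the first $r$ of them in lexicographic order.

Suppose that each item $i$ has an integer weight $0\le w(i)<W^c$, with base-$W$ digits $r_0(i),\dots,r_{c-1}(i)$. Define a binary matrix $\boldsymbol A_w$ with $c2^\nu$ rows, indexed by the pairs $(t,U)$ with $0\le t<c$ and $U\subseteq[\nu]$, by the rule

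$$\text{item } i\in I_S\text{ belongs to test }(t,U)\iff U\cap S\in E(S,r_t(i)).\tag{3}$$

For a vector $\boldsymbol z$ indexed by these rows and for $S\in\mathcal S$, put

$$\Phi_S(\boldsymbol z)\overset{\text{def}}{=}\sum_{t=0}^{c-1}W^t\sum_{U\subseteq S}(-1)^{|U|}z_{t,U}.\tag{4}$$

**Lemma 2** *If $\boldsymbol x\in\{0,1\}^n$ vanishes on every block $I_{S'}$ with $S'\supsetneq S$, then*

$$\Phi_S(\boldsymbol A_w\boldsymbol x)=\sum_{i\in I_S}w(i)x_i.$$

**Proof:** By linearity, it suffices to evaluate $\Phi_S$ on the column of an item $i\in I_{S'}$, where either $S'=S$ or $S\not\subseteq S'$.

If $S'=S$, then for each $t$ the column has a one at exactly $r_t(i)$ sets $U\subseteq S$, all of them even. Hence (4) equals $\sum_tW^tr_t(i)=w(i)$.

Otherwise, pick $v\in S\setminus S'$. Adding $v$ to $U$, or removing it, reverses the sign $(-1)^{|U|}$ and leaves $U\cap S'$ unchanged. The terms of (4) therefore cancel in pairs. ■

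Thus the same $c2^\nu$ tests give a weighted sum for every block, provided that the blocks with larger index sets are removed first.

## 3. Balanced Incident Vectors

A union bound is enough to control the loads of the blocks.

**Lemma 3** *Let $\boldsymbol x$ be uniform on $\mathscr B_{n,k}$, and let $d\ge 6kL/n$ be an integer. Then $\boldsymbol x$ is $d$-balanced with probability at least $1-N2^{-d}$.*

**Proof:** Any $d$ given items are all defective with probability at most $(k/n)^d$. So a given block contains $d$ or more defective items with probability at most

$$\binom Ld\Big(\frac kn\Big)^d\le\Big(\frac{ekL}{nd}\Big)^d\le2^{-d}.$$

Sum this over the $N$ blocks. ■

## 4. Proposed Construction

We take the weights to be powers of the item's index modulo a prime. We first recall why such sums identify a set.

### 4.1. Recovering a Block from Power Sums

**Lemma 4** *Let $p\le2n$ be a prime, let $I\subseteq[n]$ be an interval with $|I|<p$, and let $Y\subseteq I$ have size $h\ge1$. Given $h$ and the residues $P_j\equiv\sum_{i\in Y}i^j\pmod p$ for $1\le j\le h$, one can find $Y$ in $O(hp)$ operations.*

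**Proof:** Over $\mathbb F_p$, write $F(u)=\prod_{i\in Y}(1-iu)=\sum_{j=0}^hf_ju^j$, so that $f_0=1$. Comparing coefficients in $uF'(u)=-F(u)\sum_{l\ge1}\sum_{i\in Y}i^lu^l$ gives Newton's identities,

$$jf_j=-\sum_{l=1}^jP_lf_{j-l}\qquad(1\le j\le h).$$

Since $h<p$, these determine $f_1,\dots,f_h$ in turn, at a cost of $O(p)$ each. The elements of $I$ are distinct modulo $p$, so $Y$ is the set of roots in $I$ of

$$\sum_{j=0}^hf_ju^{h-j}=\prod_{i\in Y}(u-i).$$

Trying each element of $I$ costs $O(hp)$ in total. ■

### 4.2. Our Construction

Let $b$ be the largest integer with $4^b\le k/\log k$, and let $\nu=2b+1$. Exactly half of the subsets of $[\nu]$ have more than $b$ elements, so

$$N=2^{\nu-1}=W^2,\qquad\frac{k}{4\log k}<N\le\frac{k}{\log k},\qquad\frac{kL}{n}\le\frac kN+1\le5\log k.\tag{5}$$

Put $d=\lceil30\log k\rceil$. By Bertrand's postulate, there is a prime $p$ with $L<p\le2L$; take the smallest. Let $c$ be the least integer with $W^c\ge p$. For $0\le j\le d$, define $w_j(i)=i^j\bmod p$, so that $w_0(i)=1$. The test matrix is

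$$\boldsymbol T=\begin{bmatrix}\boldsymbol A_{w_0}\\ \vdots\\ \boldsymbol A_{w_d}\end{bmatrix}.\tag{6}$$

---

**Algorithm 1** Decoder for $\boldsymbol T$

**Input:** $\boldsymbol z=\boldsymbol{Tx}$, split into parts $\boldsymbol z_0,\dots,\boldsymbol z_d$ as in (6).

For each $S\in\mathcal S$, in order of non-increasing size:

1. Compute $P_j=\Phi_S(\boldsymbol z_j)$ for $0\le j\le d$.
2. If $P_0>d$, stop and report *failure*.
3. If $P_0>0$, find $Y\subseteq I_S$ by Lemma 4 with $h=P_0$. Mark the items of $Y$ and subtract their columns of $\boldsymbol T$ from $\boldsymbol z$.

**Output:** the indicator vector of the marked items.

---

**Theorem 5** *Fix $0<\alpha<1$, let $k=\lfloor n^\alpha\rfloor$, and let $n$ be sufficiently large.*

1. *The matrix $\boldsymbol T$ has $O(m_0)$ rows. In particular, the number of rows is at most (2) for every $\gamma>0$.*
2. *For every $\boldsymbol x\in\mathscr B_{n,k}$, Algorithm 1 either returns $\boldsymbol x$ or reports failure. It reports failure whenever $\boldsymbol{Tx}$ does not determine $\boldsymbol x$ within $\mathscr B_{n,k}$.*
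3. *If $\boldsymbol x$ is uniform on $\mathscr B_{n,k}$, the probability of failure is at most $1/k$.*
4. *For every $\boldsymbol x\in\mathscr B_{n,k}$, the algorithm takes $O(k^2+n\log k)$ operations.*

**Proof:** *Number of tests.* We have $W=n^{\alpha/2+o(1)}$ and $p\le2n$, so $c=O(1)$. By (5), the number of rows is $m=2N(d+1)c=O(k)=O(m_0)$. The quantity (2) exceeds $m_0\log\log k$, so it exceeds $m$ for large $n$.

*Correctness.* Suppose that the algorithm reaches $S$ having decoded all earlier blocks correctly. Then $\boldsymbol z=\boldsymbol{Tx}'$, where $\boldsymbol x'$ is $\boldsymbol x$ with those blocks set to zero. They include every $I_{S'}$ with $S'\supsetneq S$, so Lemma 2 gives

$$P_j=\sum_{i\in X\cap I_S}(i^j\bmod p)\qquad(0\le j\le d).\tag{7}$$

In particular, $P_0=|X\cap I_S|$. Thus Step 2 stops exactly when this block has more than $d$ defective items. Otherwise, Step 3 marks exactly $X\cap I_S$, by Lemma 4.

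By induction, the algorithm returns $\boldsymbol x$ if $\boldsymbol x$ is $d$-balanced, and reports failure if it is not. Since it never returns a wrong vector, it must fail on any outcome shared by two vectors of $\mathscr B_{n,k}$.

*Probability of failure.* By (5), $d\ge6kL/n$. Lemma 3 bounds the probability by $N2^{-d}\le1/k$.

*Running time.* All integers involved have $O(\log n)$ bits. For each block, first tabulate for every $U\subseteq[\nu]$ its parity, whether $U\subseteq S$, and the position of $U\cap S$ among the even subsets of $S$, if it is even. This takes $O(\nu2^\nu)=O(k)$ operations. With this table, Step 1 costs $O(m)$, and so does generating and subtracting one column. There are at most $k$ blocks and at most $k$ columns to subtract, for a total of $O(k^2)$.

The values of $h$ sum to at most $k$. Hence all calls to Lemma 4 together cost $O(kp)=O(kL)$, which is $O(n\log k)$ by (5). ■

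## 5. Conclusion

For a uniformly random set of $k=\lfloor n^\alpha\rfloor$ defective items, with $\alpha$ fixed and outcomes exact, the guarantees of Soleymani and Javidi (2024) follow from three elementary lemmas. The same argument lowers the number of tests to $O(m_0)$, and the variant in Appendix A lowers it to $(1+o(1))m_0$.

These results are asymptotic. We have not optimized the constants, and we claim no advantage at practical sizes. The decoder depends on the structure of the pools and on exact outcomes, so the argument does not address random pooling designs or noise. It also declares failure on unbalanced inputs, so it does not recover every set of size $k$.

## Appendix A. Attaining the Optimal Constant

The construction of Section 4.2 loses a constant factor in three places. It uses only half of the index sets, it takes $d$ much larger than the mean load, and it rounds each weight up to a whole number of digits. We remove the first two losses by changing the parameters, and the third by the standard device of packing all the powers into one integer.

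**Theorem 6** *Fix $0<\alpha<1$ and let $k=\lfloor n^\alpha\rfloor$. For all sufficiently large $n$, there is an explicit binary matrix with $(1+o(1))m_0$ rows and a decoder taking $O(k^2+n\log^2k)$ operations. For every $\boldsymbol x\in\mathscr B_{n,k}$, the decoder either returns $\boldsymbol x$ or reports failure. If $\boldsymbol x$ is uniform on $\mathscr B_{n,k}$, failure has probability $o(1)$.*

**Proof:** *Parameters.* Use Section 2.3 with

$$\nu=\Big\lfloor\log\frac{k}{\log^2k}\Big\rfloor,\qquad\varepsilon=\nu^{-1/3},\qquad b=\big\lfloor(\tfrac12-\varepsilon)\nu\big\rfloor.$$

By Chebyshev's inequality, the fraction of subsets of $[\nu]$ of size at most $b$ is at most $1/(4\varepsilon^2\nu)=o(1)$. Hence $N=(1-o(1))2^\nu$. The number $\mu=kL/n$ lies between $k/N$ and $k/N+1$, so

$$\log^2k\le\mu=O(\log^2k),\qquad\mu2^\nu=(1+o(1))k.$$

Put $s=\lceil\varepsilon\mu\rceil$ and $d=\lceil\mu\rceil+2s=(1+o(1))\mu$. Let $p$ be the least prime with $L<p\le2L$, and set

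$$B=dp,\qquad w(i)=\sum_{j=0}^d(i^j\bmod p)B^j,\qquad c=\Big\lceil\frac{(d+1)\log B}{b}\Big\rceil.$$

Then $w(i)<B^{d+1}\le W^c$. The test matrix is $\boldsymbol A_w$.

*Number of tests.* Since $L=\mu n/k$, we have $\log B=\log(n/k)+O(\log\log k)$. Also $b=(\frac12+o(1))\log k$. The number of rows is therefore

$$c2^\nu=(2+o(1))\,\mu2^\nu\,\frac{\log(n/k)}{\log k}=(1+o(1))m_0.$$

*Correctness.* Process the blocks as in Algorithm 1, now subtracting columns of $\boldsymbol A_w$. At block $S$, Lemma 2 gives

$$\Phi_S(\boldsymbol z)=\sum_{j=0}^dP_jB^j,$$

with $P_j$ as in (7). Since $P_0\le L<B$, reducing modulo $B$ yields $P_0$, and Step 2 applies. If $P_0\le d$, then every $P_j$ is at most $d(p-1)<B$. So the $P_j$ are the base-$B$ digits of $\Phi_S(\boldsymbol z)$, and Step 3 applies. As before, the decoder returns $\boldsymbol x$ if it is $d$-balanced and reports failure otherwise.

*Probability of failure.* Let $Z=|X\cap I_S|$. Counting defective $s$-subsets of the block gives

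$$\mathbb E\binom Zs\le\binom Ls\Big(\frac kn\Big)^s\le\frac{\mu^s}{s!}.$$

If $Z>d$, then $\binom Zs\ge(d-s)^s/s!\ge((1+\varepsilon)\mu)^s/s!$. Markov's inequality and $1+\varepsilon\ge2^\varepsilon$ now give

$$\Pr[Z>d]\le(1+\varepsilon)^{-s}\le2^{-\varepsilon^2\mu}\le2^{-(\log k)^{4/3}}.$$

The sum of this bound over at most $k$ blocks is $o(1)$.

*Running time.* The tables, the inner sums of (4), and the column subtractions cost $O(k^2)$, as in Theorem 5. The integers $\Phi_S(\boldsymbol z)$ and $w(i)$ have $O(\log^3k)$ bits. Forming them and converting between bases $W$ and $B$ costs $(\log k)^{O(1)}$ per block and per defective item, which is $o(k^2)$ in total. The calls to Lemma 4 cost $O(kL)=O(\mu n)=O(n\log^2k)$. ■
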